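# The Price of Unreliable Intake Records: Exact Sample Complexity of Sequential Assignment Effect Estimation Under Non-adherence

Claude

*Autonomous unpublished manuscript*

## Abstract

When treatment is assigned in each of $H$ periods, the number of patients needed to evaluate an assignment plan can grow exponentially in $H$. Records of treatment intake reduce this number through front-door adjustment, but they are often incomplete or wrong. We determine exactly what such records are worth. Suppose each assignment is followed with probability $(1+\Delta)/2$, the assignment and record together explain a fraction $\kappa$ of the variance of intake, and the outcome depends arbitrarily on the intake history. Then the minimax sample complexity is $\exp\{H\Lambda(\Delta,\kappa)+o(H)\}$, where

$$\Lambda(\Delta,\kappa)=\int_0^\infty\left(1-\sqrt{1-\frac{\Delta^2}{1+\kappa^2\sinh^2 t}}\right)dt .$$

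Below this threshold no estimator improves asymptotically on a constant guess. For symmetric records, no adaptive experiment finds a good plan either. Above the threshold, a tuning-free estimator attains the optimal error exponent, which we also compute. We prove that a threshold exists for every finite adherence and recording mechanism, including one-sided non-adherence, and characterize it geometrically.

**Data and Code Availability.** This work is theoretical and uses no data or code.

**Institutional Review Board (IRB).** No human subjects were involved.

## 1 Introduction

We consider the effect of assigning treatment repeatedly to patients who do not always adhere. Examples include daily prescriptions and reminders sent by a health app. The decision-maker controls only the assignments, while the outcome depends on what the patient takes.

For a single assignment, Chen, Chang and Wiens (2025) compare two estimators of the conditional average treatment effect of the assignment (CATEA). Standard backdoor adjustment (SBD) ignores intake, and conditional front-door adjustment (CFD) uses it. Their variance bounds favor CFD when effects are small. They name two limitations: intake data may be unreliable or missing, and treatments need not be binary.

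Behind this comparison is a question about all estimators: how many patients does a given quality of intake data save? The question matters most over many periods. Weighting by assignments requires about $2^H$ patients. Weighting by intakes is much cheaper, but it uses the whole intake sequence. If each record is wrong with a fixed probability, almost no long sequence is correct.

We answer this question at every level of adherence and record quality. Our contributions are:

- We give the exact sample-complexity exponent and the entire minimax error exponent under symmetric two-sided non-adherence (Theorem 1).
- We show that the same threshold governs CATEA estimation and the choice of a plan, even with adaptive experiments (Theorem 2).
- We characterize both exponents for all finite mechanisms, including one-sided non-adherence and categorical treatments (Theorem 3).
- We give a front-door estimator for unreliable records that is minimax, at every sample size, up to a factor polynomial in $H$ (Proposition 5).

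## 2 Related Work

For a single assignment, the precision gained from an observed mediator has been studied by Gupta et al. (2021), Rahier et al. (2021) and Chen et al. (2025). Gorbach et al. (2023) give the efficiency bound when both adjustments are valid. Saito and Joachims (2022) reweight by a mediator in off-policy evaluation.

Over many periods, the cost of order $2^H$ goes back to Kearns et al. (1999). It can be avoided by restricting the dynamics, for example to be Markov (Liu et al., 2018) or mixing (Hu and Wager, 2023). Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds for partially observed systems with history-dependent logging. We leave the dynamics unrestricted and ask how the exponent depends on adherence and records.

The closest work on weak interventions expands the value in the size of the intervention (Farias et al., 2022; Johari et al., 2025). Without mixing, the bias bound of Johari et al. is of order $H^2\Delta^2$, which is uninformative at a fixed $\Delta$. With perfect records, our exponent is a Kullback–Leibler divergence, as expected from Chatterjee and Diaconis (2018). We do not claim that endpoint as new. We know of no earlier exact exponent at fixed adherence when records are imperfect or absent.

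Several of our tools are borrowed. The near-optimality of ridge estimators for linear functionals follows Donoho (1994). Complex analysis was used for related inverse problems by Polyanskiy et al. (2017). Studying a matrix through a commuting tridiagonal matrix is the method of Slepian (1978), which Casper and Zurrián (2024) apply to the Pascal matrix. Our location of zeros adapts Pólya (1912). The main technical step is to compute the exponential size of every eigenvalue of a bivariate binomial matrix, together with the shape of its eigenvector (Lemma 8).

## 3 Background

### 3.1 Problem setup

In period $t=1,\dots,H$, a patient has covariates $X_t$ and unobserved variables $U_t$. The patient then receives an assignment $T_t$ and has intake $A_t$, which leaves a record $R_t$. Assignments, intakes and records take finitely many values. An outcome $Y\in[0,1]$ follows period $H$. For each of $n$ independent patients we observe $(X_t,T_t,R_t)_{t\le H}$ and $Y$.

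A *plan* $\pi$ sets $T_t=\pi_t(X_1,\dots,X_t)$. Its value is $V(\pi)=\mathbb E[Y\mid do(\pi)]$. The CATEA of two plans is

$$\Phi(x)=\mathbb E[Y\mid do(\pi),X_1=x]-\mathbb E[Y\mid do(\pi'),X_1=x].$$

We measure the error of a CATEA estimate $f$ by $\mathrm{PEHE}(f)=\mathbb E(f(X_1)-\Phi(X_1))^2$.

### 3.2 Identifiability assumptions

1. **Full mediation.** Given the earlier values of $(X,U,A)$, each $(X_t,U_t)$ and $Y$ is independent of earlier assignments and records. These conditional laws are unknown and unrestricted. We call them the *environment*.
2. **Known mechanism.** Given $T_t$, the pair $(A_t,R_t)$ has a fixed known law, independently of the past.
3. **Randomization.** In the study, $T_t$ has a fixed known law with full support, independently of the past.

Theorem 2(b) drops the third assumption, and Section 4.6 drops the second.

### 3.3 Non-adherence settings

In the *symmetric two-sided* setting, $T_t$ and $A_t$ lie in $\{-1,+1\}$, the study draws $T_t$ uniformly, and

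$$P(A_t=T_t\mid T_t)=(1+\Delta)/2,\qquad 0<\Delta<1 .$$

Thus $\Delta$ is the effect of assignment on intake, written $\Delta_A$ by Chen et al. The *general* setting allows any mechanism satisfying Section 3.2. It includes one-sided non-adherence and categorical treatments.

### 3.4 Intake records

In the symmetric setting, define the *reliability*

$$\kappa=\mathbb E[m_t^2]\in[\Delta^2,1],\qquad m_t=\mathbb E[A_t\mid T_t,R_t].$$

Having no records, as in SBD, gives $\kappa=\Delta^2$. Perfect records, as in CFD, give $\kappa=1$. Recording each intake independently with probability $w$ gives $\kappa=w+(1-w)\Delta^2$.

Records are *symmetric* if $(T_t,A_t,R_t)$ and $(-T_t,-A_t,-R_t)$ have the same law. This covers random misreporting, randomly missing entries, and their combination.

## 4 Theoretical Analysis

### 4.1 Setup

Fix an assignment $\tau$, equal to $+1$ in the symmetric setting. Let $V$ be the value of always assigning $\tau$, and let $p$ be the law of $A_t$ given $T_t=\tau$. The minimax risk is

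$$M_H(n)=\inf_{\hat V}\ \sup_{\text{environments}}\ \mathbb E(\hat V-V)^2 .$$

The constant guess $1/2$ has risk at most $1/4$. Estimating the contrast between two such values is as hard as estimating the harder one (Appendix A).

Let $\Lambda(x,\kappa)$ be the integral in the abstract with $x$ in place of $\Delta$. It is continuous and strictly increasing in $x\in[0,1]$. For $0<z<1$, define

$$w_x(z)=\kappa^2+\frac{(1-x^2)(z^2-\kappa^2)}{1-z^2},\qquad q_x(z)=\frac{x^2-z^2}{(1-z^2)\big(z+\sqrt{w_x(z)}\big)} .$$

All limits are as $H\to\infty$ with the mechanism fixed.

### 4.2 Exact Sample Complexity

**Theorem 1.** *Consider the symmetric two-sided setting with any records of reliability $\kappa$. Fix $r>0$ and let $n=\lceil e^{rH}\rceil$.*

*(a) If $r<\Lambda(\Delta,\kappa)$, then $M_H(n)\to1/4$.*

*(b) For every $r$,*

$$\lim -\frac1H\log M_H(n)=\min_{\Delta\le x\le1}\left\{2\int_\Delta^x q_x(z)\,dz+\big(r-\Lambda(x,\kappa)\big)_+\right\}.$$

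*This limit is positive exactly when $r>\Lambda(\Delta,\kappa)$.*

The same threshold applies to heterogeneous effects and to decisions.

**Theorem 2.** *Suppose also that records are symmetric. Write $\Lambda=\Lambda(\Delta,\kappa)$ and fix $\eta>0$.*

*(a) Let $\Pi$ be a finite set of plans. If $n\ge e^{(\Lambda+\eta)H}\log(2|\Pi|)$, all their values can be estimated with maximum error $o_P(1)$. Let $\mathcal F$ be a finite class of functions into $[-1,1]$. If $n\ge e^{(\Lambda+\eta)H}\log(2|\mathcal F|)$, then for any two plans one can select a function whose PEHE is within $o_P(1)$ of the best in $\mathcal F$. Both statements are uniform over environments, and $\Pi$ and $\mathcal F$ may depend on $H$.*

*(b) Let $n\le e^{(\Lambda-\eta)H}$, and allow every assignment in the study to depend on all data observed so far. For every rule that then selects a plan, there are environments in which the selected plan has expected value $o(1)$, while some fixed sequence of assignments has value $1-o(1)$.*

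Taking $\Pi$ to be all $2^H$ fixed sequences shows that **uniform randomization has the optimal exponent among all adaptive designs**. The proofs are in Appendices B–D.

### 4.3 One-sided and Categorical Treatments

In the general setting, let $\mathcal A$ be the set of possible intakes. Define an $\ell_1$ ball and an ellipsoid in $\mathbb C^{\mathcal A}$:

$$\mathcal B=\Big\{v:\sum_a|v_a|\le1\Big\},\qquad \mathcal E=\Big\{\big(\mathbb E[\mathbf 1\{A_t=a\}f(T_t,R_t)]\big)_a:\ \mathbb E|f|^2\le1\Big\}.$$

Let $\Psi(r)$ be the supremum of $|F(p)|^{1/\deg F}$ over nonconstant homogeneous polynomials $F$ with $|F|\le1$ on $\mathcal B\cup e^{r/2}\mathcal E$. This is the homogeneous extremal function of Siciak (1962), that is, the gauge at $p$ of the polynomial hull of this union. It does not involve $H$.

**Theorem 3.** *In the general setting, for every $r>0$,*

$$\lim\frac1H\log M_H(\lceil e^{rH}\rceil)=2\log\Psi(r).$$

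*The number $r^*=\inf\{r>0:\Psi(r)<1\}$ is finite. The risk decays exponentially if $r>r^*$ and stays bounded away from zero if $r<r^*$.*

Theorem 1 evaluates $\Psi$ in the symmetric setting. Theorem 3 is proved in Appendix E.

### 4.4 Analytical Comparison

**Records enter only through $\kappa$, and every improvement helps.** The exponent is strictly decreasing in $\kappa$. Missing and misreported entries are equally costly when they give the same $\kappa$.

**Perfect records give a Kullback–Leibler divergence.** Differentiating gives $\partial_x\Lambda(x,1)=\operatorname{artanh}x$, so

$$\Lambda(\Delta,1)=\tfrac{1+\Delta}2\log(1+\Delta)+\tfrac{1-\Delta}2\log(1-\Delta).$$

**Weighting by assignments is exponentially suboptimal, even without records.** With $\kappa=\Delta^2$ and $u=\kappa\sinh t$,

$$\Lambda(\Delta,\Delta^2)=\int_0^\infty\frac{1-\sqrt{1-\kappa/(1+u^2)}}{\kappa}\cdot\frac{\kappa}{\sqrt{\kappa^2+u^2}}\,du .$$

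Both factors increase strictly in $\kappa$, and the integral equals $\log 2$ at $\kappa=1$. Hence $\Lambda(\Delta,\Delta^2)<\log2$.

**Records matter most when the effect is small.** Since $u/2\le1-\sqrt{1-u}\le u(1+u)/2$ on $[0,1]$, we have, uniformly in $\kappa<1$,

$$\Lambda(\Delta,\kappa)=\frac{\Delta^2}{2}\cdot\frac{\operatorname{arcosh}(1/\kappa)}{\sqrt{1-\kappa^2}}\,\big(1+O(\Delta^2)\big).$$

Thus $\Lambda(\Delta,\Delta^2)/\Lambda(\Delta,1)\sim\log(2/\Delta^2)$ as $\Delta\to0$. Discarding perfect records raises the required sample size to this unbounded *power*. The small-effect advantage found by Chen et al. therefore holds against every estimator that ignores intake.

### 4.5 Numerical Comparison

The table gives $\Lambda$ when each intake is recorded with probability $w$. Weighting by assignments has exponent $\log2\approx0.693$ throughout.

| Adherence | $w=0$ | $w=0.1$ | $w=0.5$ | $w=1$ |
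|---|---|---|---|---|
| 60% ($\Delta=0.2$) | 0.079 | 0.055 | 0.030 | 0.020 |
| 75% ($\Delta=0.5$) | 0.281 | 0.249 | 0.176 | 0.131 |

### 4.6 Limitations of Intake Records

Adherence may be unknown and may depend on the patient's history. Keep uniform binary assignments, but let the intake law $P_t(a\mid\pm,h)$ be an unknown function of the assignment and of the history $h$ of $(X,U,A)$. Assume only that

$$|P_t(a\mid+,h)-P_t(a\mid-,h)|\le\Delta\,\big(P_t(a\mid+,h)+P_t(a\mid-,h)\big). \tag{1}$$

This allows unobserved confounding between intake and outcome.

**Proposition 4.** *Over the class defined by (1), Theorems 1 and 2 hold with $\kappa=\Delta^2$, whether intake is unrecorded or recorded perfectly.*

So the exponent $\Lambda(\Delta,\Delta^2)$ is attainable without an adherence model. Records can lower it only if more is assumed about adherence.

## 5 Implementing the Estimator in Practice

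Let $N$ be the vector counting how often each intake occurs over the $H$ periods. It has $d\le(H+1)^{|\mathcal A|-1}$ possible values, and $d=H+1$ for binary intake. Write $O=(T_t,R_t)_{t\le H}$ and define

$$\varphi_j=P(N=j\mid O),\qquad K=\mathbb E[\varphi\varphi^\top],\qquad \beta_j=P(N=j\mid\text{always assign }\tau).$$

All three are computable from the known mechanism in time polynomial in $H$. The estimator is

$$\hat V=\beta^\top(I+nK)^{-1}\sum_{i=1}^nY_i\,\varphi^{(i)} .$$

It ridge-regresses the outcome on the posterior law of the intake count. As in a front-door formula, it then averages the fit over the law of the count under the plan. The outcome is not assumed to depend only on the count.

**Proposition 5.** *Let $D_n=\beta^\top(I+nK)^{-1}\beta$. In the general setting, for all $n$ and $H$,*

$$D_n/128\ \le\ M_H(n)\ \le\ \sup\mathbb E(\hat V-V)^2\ \le\ d\,D_n .$$

Hence $\hat V$ attains the error exponents of Theorems 1 and 3.

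## 6 Conclusion

Under symmetric non-adherence, two numbers determine the exponential cost of evaluating and choosing assignment plans: the effect of assignment on intake and the reliability of the records. One formula covers the backdoor and front-door cases and every record quality between them.

**Limitations.** The results are worst-case over environments, and structure in the outcome can reduce the cost. The exponents ignore subexponential factors, which may matter at short horizons. Gains from records assume a known mechanism. For one-sided non-adherence we characterize the exponent but do not have a closed form.

## References

- Casper, W. R. and Zurrián, I. (2024). The Pascal matrix, commuting tridiagonal operators and Fourier algebras. arXiv:2407.21680.
- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.
- Chen, W., Chang, T. and Wiens, J. (2025). Conditional front-door adjustment for heterogeneous treatment assignment effect estimation under non-adherence. *CHIL*.
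- Donoho, D. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- Farias, V., Li, A., Peng, T. and Zheng, A. (2022). Markovian interference in experiments. *NeurIPS*.
- Gorbach, T., de Luna, X., Karvanen, J. and Waernbaum, I. (2023). Contrasting identifying assumptions of average causal effects. *JMLR* 24.
- Gupta, S., Lipton, Z. and Childers, D. (2021). Estimating treatment effects with observed confounders and mediators. *UAI*.
- Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.* 51.
- Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.
- Johari, R., Peng, T. and Xing, W. (2025). Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator. arXiv:2506.05308.
- Kairouz, P., Oh, S. and Viswanath, P. (2015). The composition theorem for differential privacy. *ICML*.
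- Kearns, M., Mansour, Y. and Ng, A. (1999). Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*.
- Liu, Q., Li, L., Tang, Z. and Zhou, D. (2018). Breaking the curse of horizon. *NeurIPS*.
- Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions. *Found. Comput. Math.* 19.
- Luo, Y. et al. (2026). Revealing after overwriting. arXiv:2610.05063.
- Pólya, G. (1912). Sur un théorème de Stieltjes. *C. R. Acad. Sci. Paris* 155.
- Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.
- Rahier, T. et al. (2021). Individual treatment prescription effect estimation in a low compliance setting. *KDD*.
- Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.
- Saito, Y. and Joachims, T. (2022). Off-policy evaluation for large action spaces via embeddings. *ICML*.
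- Siciak, J. (1962). On some extremal functions and their applications in the theory of analytic functions of several complex variables. *Trans. AMS* 105.
- Slepian, D. (1978). Prolate spheroidal wave functions, Fourier analysis, and uncertainty V. *Bell Syst. Tech. J.* 57.

## Appendix A. Finite-Sample Risk Bounds

Write $A=(A_1,\dots,A_H)$, and call $(X,U,A,Y)$ over all periods the *path*. Let $\mathbb E_\tau$ denote expectation when $\tau$ is always assigned. We identify $g\in\mathbb R^d$ with the function $g_N$ of $A$, so that

$$\mathbb E[g\mid O]=g^\top\varphi,\qquad \mathbb E\big[\mathbb E[g\mid O]^2\big]=g^\top Kg,\qquad \mathbb E_\tau g=\beta^\top g .$$

**Lemma 6.** *Let $W=g^\top\varphi$. For every function $G$ of the path with $|G|\le1$,*

$$|\mathbb E[WG]-\mathbb E_\tau G|\le\|Kg-\beta\|_1 .$$

*Proof.* Given $A$, the sequence $O$ is independent of the path and has a product law. Since $W$ is symmetric in the periods, $\mathbb E[W\mid\text{path}]$ depends only on $N$. On $\{N=j\}$ it equals $\mathbb E[\varphi_jW]/P(N=j)=(Kg)_j/P(N=j)$.

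The plan changes only the intake factors in the law of the path. Its likelihood ratio on $\{N=j\}$ is therefore $\beta_j/P(N=j)$. Subtract the two expressions and take the expected absolute value. ∎

We use Le Cam's inequality: if two environments have values $V_0,V_1$ and data laws at total variation distance $\mathrm{TV}$, then

$$M_H(n)\ge(1-\mathrm{TV})(V_1-V_0)^2/4. \tag{2}$$

**Lemma 7.** *If $g:\mathcal A^H\to[-1,1]$ satisfies $n\,\mathbb E[\mathbb E[g\mid O]^2]\le1$, then $M_H(n)\ge(\mathbb E_\tau g)^2/128$.*

*Proof.* Take no covariates, and let $Y$ be Bernoulli with mean $1/2+g(A)/4$ or with mean $1/2$. The Kullback–Leibler divergence of the first data law from the second is at most $n\,\mathbb E[\mathbb E[g\mid O]^2]/4\le1/4$. Pinsker's inequality gives $\mathrm{TV}\le1/2$. Apply (2). ∎

**Proof of Proposition 5.** Let $u=(I+nK)^{-1}\beta$, so that

$$D_n=\beta^\top u=\|u\|_2^2+n\,u^\top Ku .$$

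The estimator averages $YW$ with $W=nu^\top\varphi$, and $K(nu)-\beta=-u$. By Lemma 6, its squared bias is at most $d\|u\|_2^2$. Its variance is at most $\mathbb EW^2/n=nu^\top Ku$. This gives the upper bound. For the lower bound, apply Lemma 7 to $g=u/\sqrt{D_n}$. ∎

**Contrasts.** Let $\tau'$ have a different intake law from $\tau$. Choose $\ell:\mathcal A\to[-1,1]$ with mean $c>0$ under $\tau$ and mean $0$ under $\tau'$. Given data with $H-1$ periods, simulate one more period and replace $Y$ by $(1+Y\ell(A_H))/2$. The new contrast between always assigning $\tau$ and always assigning $\tau'$ is $cV/2$. Its minimax risk is therefore at least $c^2M_{H-1}(n)/4$, and likewise with $\tau$ and $\tau'$ exchanged. Conversely, it is at most twice the sum of the risks for the two values.

## Appendix B. Spectrum of the Count Matrix

Consider the symmetric setting, and let $N\in\{0,\dots,H\}$ count the intakes equal to $+1$. Put

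$$b_j(z)=\binom Hj\Big(\frac{1+z}2\Big)^j\Big(\frac{1-z}2\Big)^{H-j},\qquad F_g(z)=\sum_jg_jb_j(z).$$

Then $\beta=b(\Delta)$.

Draw two intake sequences independently given $O$. Their coordinates form independent pairs of uniform signs with correlation $\mathbb E m_t^2=\kappa$, and $K$ is the joint law of their two counts. In terms of the Fourier coefficients of $g$ on $\{\pm1\}^H$,

$$g^\top Kg=\sum_S\hat g(S)^2\kappa^{|S|}. \tag{3}$$

In particular, $K$ is positive definite.

**Lemma 8.** *Fix $0<\kappa<1$. There is an orthonormal eigenbasis $\psi_0,\dots,\psi_H$ of $K$, with eigenvalues $\mu_k$, and there are numbers $x_k\in[0,1]$, such that the polynomials $F_k=F_{\psi_k}$ satisfy the following.*

1. *$F_k$ has no zero in $(0,1]$, and for each $z_0\in(0,1)$,*
$$\max_k\int_{z_0}^1\Big|\frac{F_k'}{HF_k}-q_{x_k}\Big|\,dz\to0 .$$
2. *$\max_k|H^{-1}\log\mu_k+\Lambda(x_k,\kappa)|\to0$.*
3. *For each compact $I\subset(0,1)$ and $\eta>0$ there is $c>0$ such that, for large $H$, $|F_k(z)|\le e^{-cH}$ whenever $z\in I$ and $|z-x_k|\ge\eta$.*

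The proof has four steps.

### B.1 Find a commuting tridiagonal matrix

Let $J$ be the symmetric tridiagonal matrix with

$$J_{jj}=2(1+\kappa^2)j(H-j),\qquad J_{j,j+1}=(1-\kappa^2)(j+1)(H-j).$$

With $a=(1+\kappa)/4$ and $b=(1-\kappa)/4$,

$$\sum_{i,j}K_{ij}u^iv^{H-i}\tilde u^j\tilde v^{H-j}=Q^H,\qquad Q=a(u\tilde u+v\tilde v)+b(u\tilde v+v\tilde u).$$

Checking on monomials shows that $J$ acts on the coefficients of a form of degree $H$ in $(u,v)$ as the operator

$$16(au+bv)(bu+av)\,\partial_u\partial_v+(1-\kappa^2)(u\partial_v+v\partial_u).$$

Applied to $Q^H$, this operator gives

$$16H(H-1)Q^{H-2}(au+bv)(bu+av)(a\tilde u+b\tilde v)(b\tilde u+a\tilde v)+(1-\kappa^2)HQ^{H-1}\big[b(u\tilde u+v\tilde v)+a(u\tilde v+v\tilde u)\big].$$

This is unchanged when $(u,v)$ and $(\tilde u,\tilde v)$ are exchanged. Hence $JK$ is symmetric, so $JK=KJ$.

The off-diagonal entries of $J$ are nonzero. Its eigenvalues are therefore simple, and each eigenvector has a nonzero last entry. Its unit eigenvectors $\psi_k$ are eigenvectors of $K$.

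Fix one of them and drop the index $k$. Write its $J$-eigenvalue as $\theta+(1-\kappa^2)H$. Gershgorin's theorem gives $-2H\le\theta\le H^2$. Define

$$x_k=\sqrt{1-\max(\theta,0)/H^2}.$$

The last row of $K$ is $2^{-H}b(\kappa)^\top$, and the last entry of $\psi$ is $F(1)$. Thus

$$\mu=2^{-H}F(\kappa)/F(1), \tag{4}$$

and both $F(1)$ and $F(\kappa)$ are nonzero. Since $J$ commutes with the reflection $j\mapsto H-j$, the polynomial $F$ is even or odd.

Let $e_j=u^jv^{H-j}$. On forms written as $\sum_j\psi_j\binom Hje_j$, the matrix $J$ acts by

$$e_j\mapsto(1-\kappa^2)\big(j^2e_{j-1}+(H-j)^2e_{j+1}\big)+2(1+\kappa^2)j(H-j)e_j .$$

This is the operator

$$uv\big[(\partial_u+\partial_v)^2-\kappa^2(\partial_u-\partial_v)^2\big]+(1-\kappa^2)(v\partial_u+u\partial_v).$$

Apply it to $(u+v)^HF\big(\frac{u-v}{u+v}\big)$ and set $u+v=1$, $u-v=z$. The eigenvalue equation becomes

$$(z^2-\kappa^2)\big((1-z^2)F'\big)'-2Hz(1-z^2)F'+\big[H(H-1)(1-z^2)-\theta\big]F=0 . \tag{5}$$

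### B.2 Locate the zeros

The polynomial $F$ does not vanish at the singular points $\pm\kappa,\pm1$ of (5), so its zeros are simple. Write

$$F=Cz^e\prod_{i=1}^l(z^2-\zeta_i),\qquad e\in\{0,1\},\quad e+2l\le H,$$

where the $\zeta_i$ are distinct and differ from $0,\kappa^2,1$. Evaluating (5) at a square root of $\zeta_i$ gives

$$\sum_{j\ne i}\frac2{\zeta_i-\zeta_j}+\frac{e+1/2}{\zeta_i}+\frac1{\zeta_i-1}=\frac H{\zeta_i-\kappa^2}.$$

The left side has the form $\sum_c\alpha_c/(\zeta_i-c)$. Its weights are positive, with total $\alpha=2l+e-1/2<H$.

Put $\omega(\zeta)=1/(\zeta-\kappa^2)$ and $\omega_i=\omega(\zeta_i)$. Using $1/(\zeta_i-c)=\omega_i+\omega_i^2/(\omega(c)-\omega_i)$, we obtain

$$\sum_c\frac{\alpha_c}{\omega(c)-\omega_i}+\frac{H-\alpha}{0-\omega_i}=0 .$$

Taking complex conjugates expresses $\omega_i$ as a convex combination of the other $\omega_j$ and the three points $\omega(0)$, $0$, $\omega(1)$. So no $\omega_i$ is an extreme point of the convex hull of all these points. It follows that $\omega_i$ lies in the real interval $(\omega(0),\omega(1))$, which means $\zeta_i<0$ or $\zeta_i>1$.

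Thus $F$ has no zero in $\Omega=\{\operatorname{Re}z>0\}\setminus[1,\infty)$. Moreover, $q:=F'/(HF)$ satisfies $q(z)\le1/z$ on $(0,1]$.

### B.3 Pass to the limit

Put $S=(1-z^2)q$. Dividing (5) by $H^2F$ gives

$$(z^2-\kappa^2)\Big(\frac{S'}H+\frac{S^2}{1-z^2}\Big)=2zS-\Big(1-\frac1H\Big)(1-z^2)+\frac\theta{H^2}. \tag{6}$$

Take any sequence of pairs $(H,k)$ with $H\to\infty$ and $x_k\to x$. On $\Omega$ we have $|q(z)|\le1/\operatorname{dist}(z,\partial\Omega)$, so these functions form a normal family. By (6), every locally uniform limit $\bar q$ satisfies

$$\big(z-(z^2-\kappa^2)\bar q\big)^2=w_x(z).$$

The function $(1-z^2)w_x(z)$ is affine in $z^2$. It is nonnegative at $z=0$ and $z=1$, and positive at $z=\kappa$. Hence $w_x>0$ on $(0,1)$.

The continuous function $z-(z^2-\kappa^2)\bar q$ equals $\kappa$ at $z=\kappa$, so it is the positive square root throughout $(0,1)$. Therefore

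$$\bar q=\frac{z-\sqrt{w_x}}{z^2-\kappa^2}=q_x, \tag{7}$$

and $q\to q_x$ locally uniformly on $(0,1)$.

It remains to control $q$ near $1$. Let $z_1=(1+\kappa)/2$ and $C_1=(z_1^2-\kappa^2)^{-1/2}$. At points of $[z_1,1)$ where $S\le0$, equation (6) gives

$$S'/H+S^2/(1-z^2)\le C_1^2 .$$

So $S+C_1\sqrt{1-z^2}$ is strictly decreasing wherever it is negative. It tends to $0$ at $z=1$ because $F(1)\neq0$, and hence it is never negative. Thus

$$-C_1(1-z^2)^{-1/2}\le q(z)\le1/z\qquad(z_1\le z<1).$$

Dominated convergence gives $q\to q_x$ in $L^1[z_0,1]$. By (7), $|q_x|=O((1-z^2)^{-1/2})$ near $1$, uniformly in $x$. So $q_{x_k}\to q_x$ in $L^1[z_0,1]$ as well. Every sequence of pairs $(H,k)$ has a subsequence along which $x_k$ converges, which proves part 1.

### B.4 Compute the eigenvalues and localize the eigenvectors

By (4) and part 1, uniformly in $k$,

$$-\frac1H\log\mu_k=\log2+\int_\kappa^1q_{x_k}\,dz+o(1).$$

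In (7), substitute $z^2=1-(1-\kappa^2)y^2$, which gives $w_x=(z^2-x^2(1-y^2))/y^2$. Then substitute $y=\tanh t$:

$$\int_\kappa^1q_x\,dz=\int_0^1\frac{y-\sqrt{1-x^2(1-y^2)/z^2}}{1-y^2}\,dy=\int_0^\infty\Big(\tanh t-\sqrt{1-\frac{x^2}{1+\kappa^2\sinh^2t}}\Big)dt .$$

Adding $\log2=\int_0^\infty(1-\tanh t)\,dt$ proves part 2.

For part 3, note that $|F_k|\le\|\psi_k\|_\infty\le1$ on $[-1,1]$. With $z'=(z+x_k)/2$,

$$|F_k(z)|\le\Big|\frac{F_k(z)}{F_k(z')}\Big|=\exp\Big\{-H\int_z^{z'}q_{x_k}+o(H)\Big\}.$$

Since $q_x(y)$ has the sign of $x-y$, the integral is positive. It is continuous on the compact set $\{(z,x)\in I\times[0,1]:|z-x|\ge\eta\}$, so it is bounded away from zero there. ∎

## Appendix C. Proof of Theorem 1

Write $\Lambda(x)=\Lambda(x,\kappa)$, and let $E(x)$ be the expression minimized in part (b). First suppose $\kappa<1$.

### C.1 The error exponent

By Proposition 5, it suffices to find the exponent of

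$$D_n=\sum_k\frac{F_k(\Delta)^2}{1+n\mu_k}.$$

For the upper bound, consider the $k$th term. If $x_k\le\Delta$, then $|F_k|\le1$ and part 2 of Lemma 8 bound it by $e^{-HE(\Delta)+o(H)}$. If $x_k>\Delta$, use $|F_k(\Delta)|\le|F_k(\Delta)/F_k(x_k)|$. Parts 1 and 2 then bound it by $e^{-HE(x_k)+o(H)}$. These bounds are uniform in $k$, and there are $H+1$ terms.

For the lower bound, fix $x\in[\Delta,1)$. Since

$$\sum_kF_k(x)^2=\|b(x)\|_2^2\ge\frac1{H+1},$$

some $k=k(H)$ has $|F_k(x)|\ge1/(H+1)$. Part 3 forces $x_k\to x$. By parts 1 and 2, the corresponding term equals $e^{-HE(x)+o(H)}$. Continuity of $E$ covers $x=1$.

Finally, $E(x)>0$ for $x>\Delta$, and $E(\Delta)=(r-\Lambda(\Delta))_+$. This proves (b).

### C.2 Failure below the threshold

For $r<\Lambda(\Delta)$, we construct $g\in\mathbb R^{H+1}$ with

$$-o(1)\le g_j\le1+o(1)\ \text{ uniformly in } j,\qquad F_g(\Delta)\to1,\qquad e^{rH}g^\top Kg\to0 . \tag{8}$$

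Choose $\eta>0$ with $[\Delta-2\eta,\Delta+\eta]\subset(0,1)$ and $\Lambda(\Delta-2\eta)>r$. Let

$$h_j=\frac{H+1}2\int_{\Delta-\eta}^{\Delta+\eta}b_j(z)\,dz .$$

This is the probability that $|2B-1-\Delta|\le\eta$ when $B\sim\mathrm{Beta}(j+1,H-j+1)$. Hence $0\le h_j\le1$. By Chebyshev's inequality, $h_j\to1$ uniformly over $|2j/H-1-\Delta|\le\eta/2$, so $F_h(\Delta)\to1$.

Let $g$ be the projection of $h$ onto the $\psi_k$ with $x_k\ge\Delta-2\eta$. By part 3 of Lemma 8, each discarded coefficient

$$h^\top\psi_k=\frac{H+1}2\int_{\Delta-\eta}^{\Delta+\eta}F_k(z)\,dz$$

is at most $(H+1)e^{-cH}$ in absolute value. So $\|g-h\|_\infty\to0$. By part 2,

$$g^\top Kg\le(H+1)e^{-H\Lambda(\Delta-2\eta)+o(H)} .$$

This proves (8).

Fix $\gamma\in(0,1/2)$ and take no covariates. In the null environment, $Y$ is Bernoulli with mean $\gamma$. In the alternative, its mean is $\gamma+(1-2\gamma)g(A)$, which lies in $[\gamma/2,1-\gamma/2]$ for large $H$. The two values are $\gamma$ and $1-\gamma+o(1)$.

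The Kullback–Leibler divergence of the null data law from the alternative is at most $(4/\gamma)\,n\,g^\top Kg\to0$. By Pinsker's inequality and (2), $\liminf M_H(n)\ge(1-2\gamma)^2/4$. Letting $\gamma\to0$ proves (a).

### C.3 Perfect records

If $\kappa=1$, then $K=\operatorname{diag}(b_j(0))$ and $q_x(z)=(x-z)/(1-z^2)$. Let $\mathrm{kl}(x,z)$ be the Kullback–Leibler divergence between signs with means $x$ and $z$. Then $\int_\Delta^xq_x=\mathrm{kl}(x,\Delta)$ and $\Lambda(x)=\mathrm{kl}(x,0)$.

By Stirling's formula, the $j$th term of $D_n$ has exponent $2\,\mathrm{kl}(x,\Delta)+(r-\mathrm{kl}(x,0))_+$ with $x=2j/H-1$. Replacing $x$ by $\max(|x|,\Delta)$ does not increase this exponent, which proves (b).

By Chernoff's bound, $g_j=\mathbf 1\{2j/H-1\ge\Delta-\eta\}$ satisfies (8) for small $\eta$. Part (a) follows as before. ∎

## Appendix D. Plans, Adaptive Designs and Unknown Adherence

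### D.1 Proof of Theorem 2(a)

Given a plan $\pi$, multiply $(T_t,A_t,R_t)$ by $\pi_t(X_1,\dots,X_t)$. By symmetry, the new triple has the original law and is independent of the past. The original intake can be recovered from the new intake and the covariates. So the relabeled system satisfies Section 3.2, and $\pi$ becomes the plan that always assigns $+1$.

Let $n_0=\lceil e^{(\Lambda+\eta)H}\rceil$ and $D=D_{n_0}$. By Appendix C, $D$ is exponentially small. Applied to the relabeled data, the proof of Proposition 5 gives an observable weight $W_\pi$ with

$$\mathbb EW_\pi^2\le n_0D,\qquad \big|\mathbb E[W_\pi G]-\mathbb E[G\mid do(\pi)]\big|\le\sqrt{(H+1)D}$$

for every function $G$ of the path with $|G|\le1$.

For $n$ independent copies of a variable with variance $\sigma^2$, the median-of-means estimator has error at most $C\sigma\sqrt{\log(1/\delta)/n}$ with probability $1-\delta$, provided $n\ge C\log(1/\delta)$. Here $C$ is a universal constant (Lugosi and Mendelson, 2019, Theorem 2).

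Apply this to each $YW_\pi$ with $\delta=e^{-H}/|\Pi|$. With probability at least $1-e^{-H}$, every value is estimated within $O(\sqrt{HD})\to0$.

For the CATEA, the mean of

$$f(X_1)^2-2f(X_1)\,Y\,(W_\pi-W_{\pi'})$$

is $\mathrm{PEHE}(f)-\mathbb E\Phi(X_1)^2+O(\sqrt{HD})$, and its second moment is $O(1+n_0D)$. Estimate these means in the same way for all $f\in\mathcal F$, and select the minimizer. ∎

### D.2 Proof of Theorem 2(b)

Take $g$ from (8) for some positive $r\in[\Lambda-\eta,\Lambda)$. For $s\in\{\pm1\}^H$, let environment $s$ have no covariates and a Bernoulli outcome with mean $\gamma+(1-2\gamma)g(s_1A_1,\dots,s_HA_H)$. Let $P_s$ be its data law, and let $P_0$ be the data law when the mean is $\gamma$.

Assignments depend only on observed data. So, given what is observed before a patient's outcome, that patient's intakes are independent with means $m_t$. The outcome probabilities under $P_s$ and $P_0$ then differ by

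$$(1-2\gamma)\sum_S\hat g(S)\prod_{t\in S}s_tm_t .$$

Averaged over uniform $s$, the square of this difference is at most $\sum_S\hat g(S)^2\prod_{t\in S}m_t^2$.

By symmetry, $\mathbb E[m_t^2\mid T_t]=\kappa$ for both assignments. Under $P_0$, the last sum therefore has mean $g^\top Kg$ for every design, by (3). Only outcomes contribute to the chain rule for the divergence, so

$$\mathbb E_s\,\mathrm{KL}(P_0\|P_s)\le(4/\gamma)\,n\,g^\top Kg\to0 .$$

Under any fixed plan, the law of $A$ does not depend on $s$. The plan's value, averaged over $s$, is thus $\gamma+(1-2\gamma)\hat g(\emptyset)$. This is $\gamma+o(1)$ by (3) and (8).

By Pinsker's inequality, the selected plan also has average expected value $\gamma+o(1)$. But in environment $s$, the sequence $s$ has value $1-\gamma+o(1)$. Let $\gamma\to0$ sufficiently slowly. ∎

### D.3 Proof of Proposition 4

For the upper bounds, we use the randomized-response representation of Kairouz et al. (2015). Write

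$$P_t(a\mid\pm,h)=\bar P(a)\,(1\pm\xi(a)),$$

where $\bar P$ is the average of the two laws. Then $\sum_a\bar P(a)\xi(a)=0$, and $|\xi|\le\Delta$ by (1).

Let $Z_t$ be a sign equal to $T_t$ with probability $(1+\Delta)/2$, independently of the past. Draw the intake from the probability law $\bar P(a)(1+Z_t\xi(a)/\Delta)$. This reproduces $P_t$. Now regard $Z_t$ as the intake, and the actual intake as part of the environment. The result is the symmetric setting without records, so its upper bounds apply.

That setting itself satisfies (1), which gives the lower bounds when intake is unrecorded.

For perfect records, we use a device in the spirit of Robins and Ritov (1997). Start from the environments used in the lower bounds, and call their intake $Z_t$. Add a baseline label $X_1$, uniform on $\{1,\dots,L\}$, and let the actual intake be $\sigma_t(X_1)Z_t$ for a table of signs $\sigma$. Condition (1) and full mediation still hold, and values do not depend on $\sigma$.

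Draw $\sigma$ uniformly. Unless two patients share a label, the recorded intakes are independent fair signs, which a procedure without records can simulate. A shared label has probability at most $n^2/L$. Let $L\to\infty$. ∎

## Appendix E. Proof of Theorem 3

### E.1 The error exponent

For complex $g$ indexed by count vectors $j$, define the homogeneous polynomial

$$P_g(v)=\sum_jg_j\binom Hjv^j,$$

where $\binom Hj$ is the multinomial coefficient. Then $P_g(p)=\beta^\top g$.

The multinomial law with probabilities $j/H$ has its mode at $j$, so $\binom Hj(j/H)^j\ge1/d$. Cauchy's coefficient estimate on the torus $|v_a|=j_a/H$ gives the second inequality in

$$\sup_{\mathcal B}|P_g|\le\|g\|_\infty\le d\,\sup_{\mathcal B}|P_g| . \tag{9}$$

The first is the triangle inequality.

Next let $G=\mathbb E[g\mid O]$, and let $\nu$ be the law of $(T_t,R_t)$ on its support. The function $G$ depends only on the count vector $i$ of $O$. The number $d'$ of such vectors is polynomial in $H$. If $v\in\mathcal E$ corresponds to $f$, then

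$$P_g(v)=\mathbb E\Big[G\prod_tf(T_t,R_t)\Big]=\sum_iG_i\binom Hi\nu^if^i .$$

Cauchy–Schwarz bounds the square of its modulus by $\mathbb E|G|^2$. Conversely, Cauchy's estimate on the torus $\nu_o|f_o|^2=i_o/H$ gives $|G_i|^2\binom Hi\nu^i\le d'\sup_{\mathcal E}|P_g|^2$. Summing over $i$,

$$\sup_{\mathcal E}|P_g|^2\le\mathbb E|G|^2\le d'^2\sup_{\mathcal E}|P_g|^2 . \tag{10}$$

Now

$$\sqrt{D_n}=\max\big\{|\beta^\top g|:\ \|g\|_2^2+n\,\mathbb E|G|^2\le1\big\}. \tag{11}$$

By (9) and (10), for $n=\lceil e^{rH}\rceil$ this is within factors polynomial in $H$ of

$$\Gamma_H=\sup\big\{|F(p)|:\ F\text{ homogeneous of degree }H,\ |F|\le1\text{ on }\mathcal B\cup e^{r/2}\mathcal E\big\}.$$

We have $0<\Gamma_H\le1$, and multiplying polynomials gives $\Gamma_{H+H'}\ge\Gamma_H\Gamma_{H'}$. By Fekete's lemma, $\Gamma_H^{1/H}\to\Psi(r)$. Proposition 5 now gives the stated limit.

Let $r_0=-\log P(T_t=\tau)$. The weight $f=e^{r_0}\mathbf 1\{T_t=\tau\}$ shows that $p\in e^{r_0/2}\mathcal E$. Hence $\Psi(r)\le e^{(r_0-r)/2}$, and $r^*\le r_0$. Since $\Psi$ is nonincreasing, the risk decays exponentially for every $r>r^*$.

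### E.2 Failure below the threshold

Suppose that $r<r'<r^*$ and that $M_H(\lceil e^{rH}\rceil)\to0$ along a subsequence. Choose $\lambda\in(0,1)$ with $r+\lambda r_0<r'$. Fix $H$ in the subsequence so large that $\delta=\sqrt{128M_H(n)}$, with $n=\lceil e^{rH}\rceil$, satisfies

$$4\delta^\lambda<1\qquad\text{and}\qquad4e^{(r+\lambda r_0-r')H/2}<1 .$$

By Lemma 7, every real function $g$ on $\mathcal A^H$ satisfies

$$|\mathbb E_\tau g|\le\delta\max\big\{\|g\|_\infty,\ \sqrt n\,\|\mathbb E[g\mid O]\|_{L^2}\big\}.$$

For a weight $W(O)$, let $[W]$ be the signed measure $a\mapsto\mathbb E[W\mathbf 1\{A=a\}]$. The Hahn–Banach theorem gives a decomposition

$$p^{\otimes H}=[W]+\epsilon,\qquad\|\epsilon\|_1\le\delta,\qquad\|W\|_{L^2}\le\delta\sqrt n\le e^{rH/2}.$$

In particular $\|[W]\|_1\le2$. Also $\epsilon=[W']$ for $W'=\prod_te^{r_0}\mathbf 1\{T_t=\tau\}-W$, and $\|W'\|_{L^2}\le2e^{r_0H/2}$.

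Now take horizon $mH$ and expand $p^{\otimes mH}=([W]+\epsilon)^{\otimes m}$ into $2^m$ terms.

- A term with at least $\lambda m$ factors $\epsilon$ has $\ell_1$ norm at most $2^m\delta^{\lambda m}$.
- Every other term is represented by a product weight with $L^2$ norm at most $2^me^{(r+\lambda r_0)mH/2}$.

Therefore, at horizon $mH$ and sample size $\lceil e^{r'mH}\rceil$, the maximum in (11) is at most

$$(4\delta^\lambda)^m+\big(4e^{(r+\lambda r_0-r')H/2}\big)^m .$$

This decays exponentially in $m$. By Appendix E.1, $\Psi(r')<1$, which contradicts $r'<r^*$. ∎
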